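# A short convergence proof for the reduced dimension Frank–Wolfe method under a Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rinaldi's reduced dimension Frank–Wolfe method seeks sparse solutions over a compact convex set by permanently discarding every non-negative variable that reaches zero. We give a short, self-contained proof of its convergence theorem. If the reduced Frank–Wolfe gaps tend to zero, a limit point is stationary for the full problem under two assumptions: the face defined by its zero variables contains a Slater point, and the concave penalties of these variables are steep enough at zero, relative to the other gradient components. The original proof uses both assumptions, and we show by examples that neither can be left out. Our argument reflects the vertices of a polytope through the Slater point. It needs no Lagrange multipliers, and it requires strict feasibility only for non-affine constraints. When every non-empty face of this kind has a Slater point, the steepness threshold can be fixed before the algorithm is run.

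**Keywords:** zero-norm; concave programming; Frank–Wolfe method; Slater condition

## 1. Introduction

Sparse solutions of convexly constrained problems are often computed from a smooth model

$$
\begin{aligned}
&\min\ f(x)=g(x)+\sum_{j=1}^n h_j(x_j)\\
&x\in\Omega=\{x\in C:\ x_i\ge 0,\ i\in I\},
\end{aligned}\tag{1}
$$

where $C\subset\mathbb R^n$ is compact and convex, $I\subseteq\{1,\dots,n\}$, and the concave functions $h_j$ stand in for the zero-norm. Models of this type occur in sparse principal component analysis and signal reconstruction [8,10] and in portfolio selection [5].

For polyhedral sets, Mangasarian [9] and Weston et al. [14] minimized such concave approximations with the Frank–Wolfe (FW) method [6]. Rinaldi, Schoen and Sciandrone [11] introduced a version that drops a variable once it vanishes. In [10], Rinaldi extended that version to convex constraints, obtaining the FW – reduced dimension (FW-RD) algorithm, which was later applied in [8].

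The main theorem of [10], Proposition 5, states that the limit points of FW-RD are stationary for (1) when the slopes $h_i'(0)$ of the zero variables reach a value $S$. The printed statement names no constraint qualification and does not specify $S$. Its proof settles both matters. It applies a big-M theorem [10, Proposition 1], which assumes Slater's condition, to the face defined by the zero variables of the limit point. The value of $S$ then comes from the multipliers of the linearized problem on that face. We prove the theorem with these hypotheses made explicit, and with Slater's condition weakened. Without them the statement is false, as Section 6 shows.

The difficulty is to pass from stationarity on a face to stationarity on $\Omega$. This is a question of exact penalization, for which two routes are known. The one taken in [10] rests on the existence of Lagrange multipliers under Slater's condition (see [13, Theorem 28.2]). The other combines the exact penalty principle ([4, Proposition 2.4.3], [1, Theorem 1]) with an error bound [2,7,12].

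In this paper we replace both routes by one identity between two convex combinations. Its ingredients are classical. Mixing with a Slater point is the device of Robinson [12], and prolonging a segment beyond an interior point is standard [13, Section 6]. The gap between a face and the remaining vertices of a polytope appears in the analysis of FW methods [3]. Our contribution is to combine them into a direct proof that uses no multiplier theorem, separation theorem or error bound.

Section 2 fixes the assumptions and recalls the concave formulations. Section 3 contains the reflection argument. In Section 4, we deduce the convergence theorem and then obtain a threshold that does not depend on the run. Section 5 treats the unitary stepsize, and Section 6 gives the examples. The proof of the main theorem consists of Propositions 1 and 2 alone.

## 2. Concave formulations and regular faces

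We assume that $\Omega\neq\emptyset$ and that:

(i) $C=\{x:\ \varphi_l(x)\le0,\ l=1,\dots,m;\ Ax=b\}$ is compact, and each $\varphi_l:\mathbb R^n\to\mathbb R$ is convex, hence continuous;

(ii) $g:\mathbb R^n\to\mathbb R$ is continuously differentiable;

(iii) each $h_j$ is concave and continuously differentiable on $\mathbb R$ or, if $j\in I$, at least on an open interval containing $[0,\infty)$.

In [10], the $\varphi_l$ are also differentiable and partially separable, which we do not need. We fix $\rho>0$ with $\Omega\subseteq[-\rho,\rho]^n$ and set $L=\max_{x\in\Omega}\|\nabla g(x)\|_\infty$. A point $\bar x\in\Omega$ is *stationary* if $\nabla f(\bar x)^{\mathrm T}(x-\bar x)\ge0$ for all $x\in\Omega$. For $x\in\Omega$ and $Z\subseteq I$, we write

$$
I(x)=\{i\in I:\ x_i=0\},\qquad \Omega_Z=\{x\in\Omega:\ x_i=0,\ i\in Z\}.
$$

Below, a *face* is a set of the form $\Omega_Z$. A maximum over an empty index set is taken to be zero.

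**DEFINITION 1** *The face $\Omega_Z$ is regular if it contains a point $u$ with $\varphi_l(u)<0$ for every non-affine $\varphi_l$.*

Condition (14) of [10] asks for strict inequality in the affine constraints too. The difference matters for the formulations proposed there. With a bound added to make the feasible set compact, they have the form

$$
\begin{aligned}
&\min\ g(x)+\lambda\sum_i h(y_i)\\
&x\in X,\qquad -y_i\le x_i\le y_i\le\rho,
\end{aligned}\tag{2}
$$

where $\lambda>0$, the set $I$ indexes the variables $y_i$, and $h(t)$ is one of

$$
1-e^{-\alpha t},\qquad \ln(t+\epsilon),\qquad (t+\epsilon)^p\ \ (0<p<1),\qquad -(t+\epsilon)^{-p}\ \ (p\ge1),\tag{3}
$$

with $\alpha,\epsilon>0$. The inequalities $-y_i\le x_i\le y_i$ cannot be strict when $y_i=0$. Regularity, on the other hand, holds in the usual cases:

- If all constraints are affine, every non-empty face is regular.
- If $X=\{x:\ x^{\mathrm T}Qx\le1\}$ with $Q$ positive definite, the origin shows that every face is regular.
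- If $X=\{x:\ \|Ex-q\|^2\le\delta\}$, let $\delta_Z$ be the minimum of $\|Ex-q\|^2$ subject to $\|x\|_\infty\le\rho$ and $x_i=0$ for $i\in Z$. The corresponding face is empty for $\delta<\delta_Z$ and regular for $\delta>\delta_Z$. So every non-empty face is regular, except for finitely many values of $\delta$.

## 3. Convex programming: a reflection argument

We use one fact about polyhedra: a bounded polyhedron is the convex hull of its finitely many vertices. Indeed, a vertex is a point determined by its active constraints, so there are finitely many. Any other point lies on a segment whose endpoints have more active constraints, and induction completes the argument.

**PROPOSITION 1** *Let $\Omega_Z$ be regular. There is a constant $\kappa_Z\ge0$, depending only on $Z$ and the constraints, with the following property. If $c\in\mathbb R^n$ and $\bar x\in\Omega$ satisfy*

$$
c_i\ge\kappa_Z\max_{j\notin Z}|c_j|\quad\forall\, i\in Z,\tag{4}
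$$

*and the function $\ell(x)=c^{\mathrm T}(x-\bar x)$ is non-negative on $\Omega_Z$, then $\ell$ is non-negative on $\Omega$.*

*Proof* Write $\Omega=P\cap K$. Here $P$ is the polytope defined by the affine constraints, the sign constraints and the box $[-\rho,\rho]^n$, and $K$ is the convex set defined by the non-affine constraints. Let $V$ be the vertex set of $P$, and let $V_+=\{v\in V:\ \sum_{i\in Z}v_i>0\}$. If $V_+$ is empty, then $\Omega=\Omega_Z$ and we take $\kappa_Z=0$.

Otherwise, let $u$ be as in Definition 1. Since $u$ is interior to $K$, there is $\tau>0$ such that the reflected vertices

$$
v'=u+\tau(u-v),\qquad v\in V_+,
$$

all belong to $K$. Let $D$ be the $\ell_1$-diameter of $P$, and set

$$
\gamma=\min_{v\in V_+}\sum_{i\in Z}v_i>0,\qquad \kappa_Z=\frac{(1+\tau)D}{\tau\gamma}.
$$

For $v\in V_+$, we have $\|v'-\bar x\|_1\le(1+\tau)D$, and $v'_i-\bar x_i\le-\tau v_i\le0$ for $i\in Z$. With $\mu=\max_{j\notin Z}|c_j|$, condition (4) therefore gives

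$$
\ell(v')\le\mu(1+\tau)D-\kappa_Z\,\mu\,\tau\gamma=0.\tag{5}
$$

Now write any $x\in\Omega$ as a convex combination $\sum_{v\in V}\lambda_vv$, and put $\theta=\sum_{v\in V_+}\lambda_v$. Since $\tau v+v'=(1+\tau)u$, we have

$$
y:=\frac{\tau x+\sum_{v\in V_+}\lambda_vv'}{\tau+\theta}
=\frac{\tau\sum_{v\in V\setminus V_+}\lambda_vv+(1+\tau)\theta\,u}{\tau+\theta}.\tag{6}
$$

The first expression is a convex combination of points of $K$. The second is a convex combination of points of $P$ that vanish on $Z$. Hence $y\in\Omega_Z$. As $\ell$ is affine, (5) yields

$$
0\le(\tau+\theta)\,\ell(y)=\tau\ell(x)+\sum_{v\in V_+}\lambda_v\ell(v')\le\tau\ell(x).\qquad\blacksquare
$$

## 4. The FW – reduced dimension algorithm

### 4.1 *The algorithm*

Starting from a feasible point $x^0\in\Omega$, the method of [10] repeats the following steps for $k=0,1,\dots$

(1) Compute a minimizer $\hat x^k$ of $\nabla f(x^k)^{\mathrm T}x$ over $\Omega_{I(x^k)}$, and set $d^k=\hat x^k-x^k$.

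(2) Stop if $\nabla f(x^k)^{\mathrm T}d^k=0$.

(3) Select $\alpha^k\in(0,1]$ and set $x^{k+1}=x^k+\alpha^kd^k$.

If the method stops, we repeat its last $x^k$ and $d^k$ indefinitely, so that finite runs are covered too. Our only requirement on the stepsizes is

$$
\lim_{k\to\infty}\nabla f(x^k)^{\mathrm T}d^k=0.\tag{7}
$$

This is hypothesis (ii) of [10, Proposition 5], since the method stops whenever $\nabla f(x^k)=0$. The descent hypothesis (i) of that proposition is not needed.

### 4.2 *Convergence to a stationary point*

We can now prove the main theorem. The first half of the proof shortens the corresponding step in [10].

**PROPOSITION 2** *Let $\{x^k\}$ be an FW-RD sequence satisfying* (7), *and let $\bar x$ be any of its limit points. Put $Z=I(\bar x)$, and assume that $\Omega_Z$ is regular. If*

$$
h_i'(0)\ge S:=L+\kappa_Z\max_{j\notin Z}|\nabla_jf(\bar x)|\quad\forall\, i\in Z,
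$$

*then $\bar x$ is a stationary point of problem* (1).

*Proof* If $i\in I(x^k)$, then $x_i^k=\hat x_i^k=0$, so the $i$th variable vanishes at all later iterates and at $\bar x$. Thus $\Omega_{I(\bar x)}\subseteq\Omega_{I(x^k)}$ for all $k$. By Step 1, every $y\in\Omega_{I(\bar x)}$ satisfies

$$
\nabla f(x^k)^{\mathrm T}(y-x^k)\ge\nabla f(x^k)^{\mathrm T}d^k .
$$

Taking limits along a subsequence converging to $\bar x$, and using (7), we obtain

$$
\nabla f(\bar x)^{\mathrm T}(y-\bar x)\ge0\quad\forall\, y\in\Omega_{I(\bar x)}.\tag{8}
$$

For $i\in Z$, we have $\nabla_if(\bar x)=\nabla_ig(\bar x)+h_i'(0)\ge S-L$. So $c=\nabla f(\bar x)$ satisfies (4), and Proposition 1 extends (8) to all of $\Omega$. ■

For a given $\bar x$, the value $S$ does not involve the functions $h_i$, $i\in Z$, on which the condition is imposed. Like the value obtained in [10], it depends on the limit point.

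### 4.3 *A threshold fixed in advance*

When all non-empty faces are regular, the dependence on the limit point can be removed. We need two constants, both determined by the constraints.

First, let $\kappa\ge2$ be an upper bound for the finitely many $\kappa_Z$. Second, if $\Omega_Z$ is empty, then $\max_{i\in Z}x_i$ has a positive minimum on the compact set $\Omega$. Choose $\eta\in(0,\rho]$ not exceeding any of these minima. Then, for all $Z\subseteq I$,

$$
x\in\Omega\ \text{ and }\ x_i<\eta\ \ \forall\, i\in Z\quad\Longrightarrow\quad\Omega_Z\ne\emptyset.\tag{9}
$$

**PROPOSITION 3** *Assume that every non-empty face is regular. Let $H>0$ bound $|h_j'|$ on $[\eta,\rho]$ for $j\in I$, and on $[-\rho,\rho]$ for $j\notin I$. If*

$$
h_i'(0)\ge L+\kappa^{n+1}(L+H)\quad\forall\, i\in I,
$$

*then every limit point of every FW-RD sequence satisfying* (7) *is stationary.*

*Proof* Let $\bar x$ be a limit point, $c=\nabla f(\bar x)$ and $B=L+H$. Inequality (8) holds, because its proof used only (7).

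We have $|c_j|\le B$ unless $j\in I$ and $\bar x_j<\eta$. In that remaining case, concavity gives $h_j'(\bar x_j)\ge h_j'(\eta)\ge-H$, so that $c_j\ge-B$. Moreover, $c_i\ge\kappa^{n+1}B$ for $i\in I(\bar x)$.

The $n+1$ open intervals $(\kappa^rB,\kappa^{r+1}B)$, $r=0,\dots,n$, are disjoint, so one of them contains no $c_j$. For this $r$, define

$$
Z=\{j:\ c_j\ge\kappa^{r+1}B\}.
$$

Then $I(\bar x)\subseteq Z\subseteq I$, and $\bar x_i<\eta$ for $i\in Z$. By (9), the face $\Omega_Z$ is non-empty, hence regular. Since $|c_j|\le\kappa^rB$ for $j\notin Z$, condition (4) holds. Finally, (8) holds on $\Omega_Z\subseteq\Omega_{I(\bar x)}$, so Proposition 1 applies. ■

**COROLLARY 1** *Assume that every non-empty face is regular. Let $h_i=\lambda h$ for $i\in I$, with $h$ one of the functions* (3), *and keep $\lambda>0$, $p$, $g$ and the remaining $h_j$ fixed. For all sufficiently large $\alpha$, or sufficiently small $\epsilon$, every limit point of every FW-RD sequence satisfying* (7) *is stationary.*

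*Proof* On $[\eta,\infty)$, the derivatives of the four functions are positive and at most $1/\eta$, $1/\eta$, $p\eta^{p-1}$ and $p\eta^{-p-1}$, respectively. So $H$ can be chosen independently of $\alpha$ and $\epsilon$. The slopes at zero are $\alpha$, $1/\epsilon$, $p\epsilon^{p-1}$ and $p\epsilon^{-p-1}$, which tend to infinity as $\alpha\to\infty$ or $\epsilon\to0$. ■

## 5. The FW-RD algorithm with unitary stepsize

The result for concave objectives [10, Corollary 1] follows by the usual telescoping argument.

**COROLLARY 2** *If $f$ is concave on $\Omega$ and $\alpha^k=1$ for all $k$, then* (7) *holds. Hence Propositions 2 and 3 and Corollary 1 apply, under their respective regularity and slope assumptions.*

*Proof* For a finite run, (7) is immediate. Otherwise, Step 1 and concavity give

$$
0\le-\nabla f(x^k)^{\mathrm T}d^k\le f(x^k)-f(x^{k+1}).
$$

The right-hand sides have a finite sum, because $f$ is bounded on $\Omega$. ■

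## 6. Comments on the assumptions

Both examples below satisfy the standing assumptions of [10, Section 4].

**Example 1** (*Regularity cannot be omitted*). Let

$$
C=\{x\in\mathbb R^2:\ x_1^2-2x_1+x_2^2\le0\},\qquad I=\{1\},\qquad f(x)=h_1(x_1)-\tfrac12(x_2-1)^2,
$$

where $h_1$ is any function as in (iii) with $h_1'(1)>0$. From $x^0=(1,1)$, a unit step leads to the origin. The method stops there, because $\Omega_{\{1\}}=\{0\}$. However, the feasible points $x(t)=(1-\cos t,-\sin t)$ satisfy

$$
\nabla f(0)^{\mathrm T}x(t)=h_1'(0)(1-\cos t)-\sin t<0
$$

for small $t>0$. The origin is not stationary, however large $h_1'(0)$ is.

The failure also occurs for infinite runs. Add a variable $x_3\in[0,1]$ with $3\notin I$, add $x_3^2$ to $g$, start from $(0,0,1)$, and take $\alpha^k=1/2$. Then $x^k=(0,0,2^{-k})$, the objective decreases strictly, and (7) holds. The limit is again not stationary.

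**Example 2** (*The threshold cannot depend on $g$ and the constraints alone*). Let

$$
C=\{x\in[-3,3]^2:\ 2x_1+x_2=2\},\qquad I=\{1,2\},\qquad g=0,\qquad h_1(t)=h_2(t)=Mt,
$$

with $M>0$. Every non-empty face is regular. The method stops at once from $x^0=(0,2)$, which is the only point of $\Omega_{\{1\}}$. Yet the feasible point $x=(1,0)$ gives $\nabla f(x^0)^{\mathrm T}(x-x^0)=-M<0$ for every $M$. The slopes at zero must therefore be large compared with the slopes away from zero, as they are in Propositions 2 and 3.

## 7. Conclusions

We have reduced the convergence theorem for FW-RD to two observations. When the reduced gaps tend to zero, each limit point is stationary on its own face, because zero variables remain zero. When that face is regular and the penalties are steep enough at zero, identity (6) carries stationarity to the whole feasible set.

If all non-empty faces are regular, one threshold works for all runs. That threshold grows exponentially with $n$, so it shows that suitable parameters exist but does not certify the values used in the experiments of [10]. Finding practical thresholds for particular constraint sets is left for future work.
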